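# A Sharp Factor of Two for Clairvoyant Control of Platooning Systems with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advance information about truck arrivals can lower the cost of forming platoons. We determine the largest possible relative gain in the model of Gomides, Kranakis, Lambadaris, Viniotis and Shaikhet, which has Bernoulli arrivals with parameter $p$, capacity $L$, a common deadline $T$, linear waiting costs, and a linear penalty for partial platoons. For all $L\ge2$, $T$ and $p$, we prove that the best of their $\delta$-policies (immediate release included) has at most twice the long-run average cost of a controller that knows all future arrivals. Hence no forecast can reduce the cost of their optimal policy by more than half. The constant is sharp: for $L=2$ we give instances, with $p$ arbitrarily small, in which the optimal policy costs exactly $2-p$ times the clairvoyant optimum. The main tool is a closed-form lower bound on the clairvoyant cost at every capacity, obtained from an exactly solvable Markov process.

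## I. Introduction and Motivation

A highway station that holds trucks to form platoons trades waiting time against fuel savings. Gomides et al. [1] model this trade-off as a Markov decision process. They study its optimal policy $\pi^\star$ and evaluate three heuristics by simulation. One of them releases the trucks when the station is full or when the earliest deadline reaches a threshold $\delta$, which a neural network predicts.

The policy $\pi^\star$ is optimal only among controllers that cannot see ahead. Trucks equipped for platooning can communicate, so a station may learn of arrivals long before they occur. In this paper we ask how far the costs achieved in [1] can be lowered with unlimited information and computation.

### A. Related Work

Two lines of work are relevant: 1) *optimal dispatching* and 2) *comparison with a clairvoyant optimum*.

The first goes back at least to Ross [2]. Mine and Makis [3] analyze the rule that clears a Poisson queue when either a count or a timer is reached, and Johansson et al. [4] derive a release rule for platooning hubs. These studies concern controllers that do not know the future.

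In the second line, a batch usually pays a fixed charge. Without a capacity limit, this is the TCP acknowledgment problem. For Poisson arrivals, Mari et al. [5] bound the ratio of expected online and offline costs by a constant. Lu, Ren and Liu [6] show that its worst-case value is about $1.409$, using a cluster expansion of the offline cost and numerical certificates. For adversarial arrivals, Kawase and Nakayoshi [7] give a 2-competitive algorithm when batches have limited capacity.

The closest work is [8], also by Lu, Ren and Liu. It solves the Poisson problem with capacity two and no deadline. At load $b$, the offline cost rate is $b(b+2)/(2(b+1))$, and the worst ratio is $4/3$.

These ratios do not carry over to [1], where full platoons are free. The cost in [1] is a fixed-charge cost minus a constant per truck, and the subtraction can remove almost all of the cost. Making this subtraction in the formulas of [8] gives the ratio 2 for capacity two, in continuous time and without deadlines. Our extremal example is a discrete-time version of that calculation.

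### B. Novelty and Main Contributions

Unlike [5], [6], we treat finite capacity. Unlike [8], we treat every capacity and every deadline. We prove three results.

- The clairvoyant cost is bounded below by an explicit ratio of truncated Bessel series (Theorem 1). For $L=2$, the bound reduces to the exact formula of [8].
- For all $L\ge2$, $T$ and $p$, the best $\delta$-policy costs at most twice the clairvoyant optimum (Theorem 3). The best $\delta$ can be found with $O(LT)$ arithmetic operations.
- No causal policy has a smaller constant valid for all capacities, even under the cost ordering of [1] (Theorem 4). The constant is approached at $L=2$. For each fixed $L$, the worst ratio is at least $4(L-1)/(3L-4)$.

Sections II and III set up the model and the two control problems. Section IV bounds the clairvoyant cost, and Section V treats the $\delta$-policies. Section VI compares the two, and Section VII lists open questions.

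## II. Platooning Model

We use the model of [1], with integers $L\ge2$ and $T\ge1$. The station starts empty. In each slot, one truck arrives with probability $p\in(0,1)$, independently of the other slots. Truck $i$ arrives in slot $t_i$ and may be released in any of the slots $t_i,\dots,t_i+T-1$. Otherwise it expires, at cost $\mathcal C_{\rm ex}>0$.

Holding one truck for one slot costs $\omega>0$. Releasing a platoon of $\ell$ trucks costs
$$\mathcal C_{\rm pt}(\ell)=K\Big(1-\frac{\ell}{L}\Big),\qquad K=\gamma\,\mathcal C_{\rm ex},\quad 0<\gamma\le1 .$$
A platoon of $L$ trucks leaves, at no further cost, in the slot in which it is completed. We call $a=pK/\omega$ the *load*, and we write $x_+=\max\{x,0\}$.

## III. Control Problem Formulation

### A. Causal and Clairvoyant Controllers

A *causal* policy does not use future arrivals. Let $J(\pi)$ be the lower limit of the expected cost per slot of $\pi$ over $N$ slots, as $N\to\infty$. Let $J^\star$ be the infimum of $J(\pi)$ over causal policies.

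A *clairvoyant* controller knows all arrival times and may release any groups of at most $L$ waiting trucks. Let ${\rm OPT}_n$ be its least cost for the first $n$ trucks alone, and put
$$J^{\rm cl}=p\lim_{n\to\infty}\frac{\mathbb E[{\rm OPT}_n]}{n}.$$
The limit exists by subadditivity.

No policy, however well informed, has average cost below $J^{\rm cl}$. Indeed, for $\varepsilon>0$, the first $n=\lfloor(p-\varepsilon)N\rfloor$ trucks leave within $N$ slots with probability tending to one. Fewer than $T$ later trucks share platoons with them, so on this event the policy pays at least ${\rm OPT}_n-KT$. The complementary event is negligible because ${\rm OPT}_n\le Kn$.

A *block* is a set of at most $L$ consecutive trucks. For a partition $\mathcal P$ of $\{1,\dots,n\}$ into blocks, define
$${\rm wait}(\mathcal P)=\sum_{B\in\mathcal P}\sum_{i\in B}(t_{\max B}-t_i).$$
Call $\mathcal P$ *timely* if $t_{\max B}-t_{\min B}\le T-1$ for every $B\in\mathcal P$.

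**Lemma 1.** *We have*
$${\rm OPT}_n=\min_{\mathcal P\text{ timely}}\big\{K(|\mathcal P|-n/L)+\omega\,{\rm wait}(\mathcal P)\big\}.\tag{1}$$
*Among timely partitions, the one that takes maximal blocks from left to right has the fewest blocks.*

*Proof.* An expiring truck can instead leave alone on arrival, since $\mathcal C_{\rm pt}(1)\le\mathcal C_{\rm ex}$. Suppose that $i<j$ and that truck $i$ leaves no earlier than truck $j$. Exchanging them respects both time windows and preserves the cost. We may therefore assume that all platoons are blocks. Each block is best released at its last arrival, which gives (1). By induction on $r$, the $r$-th maximal block ends no earlier than the $r$-th block of any timely partition. ∎

### B. Modelling Assumptions

The schedules in (1) use only the all-or-nothing releases of [1], so partial releases give the clairvoyant controller no advantage.

A causal controller might choose its action before or after seeing the arrival of the current slot. Our results hold under both conventions.

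The authors of [1] also impose the ordering
$$\ell\,\omega<\mathcal C_{\rm pt}(\ell)<\mathcal C_{\rm ex},\qquad 1\le\ell<L.\tag{2}$$
Our bounds do not need (2), and our extremal examples satisfy it.

## IV. Expected Average Cost of the Clairvoyant Controller

We compare (1) with a continuous-time problem without deadlines. Let the $t_i$ be the points of a rate-one Poisson process. For $b\ge0$, define
$$\Omega(b)=\lim_{n\to\infty}\frac1n\,\mathbb E\min_{\mathcal P}\big\{b(|\mathcal P|-n/L)+{\rm wait}(\mathcal P)\big\},$$
where $\mathcal P$ ranges over all partitions into blocks. This limit also exists by subadditivity. The minimum is taken over affine functions of $b$ with nonnegative slopes. Thus $\Omega$ is concave and nondecreasing, with $\Omega(0)=0$.

Define
$$\Phi_L(b)=b\,\frac{\sum_{j=0}^{L-1}b^j/(j!\,(j+1)!)}{\sum_{j=0}^{L-1}b^j/(j!)^2},\qquad \phi_m=m-\sum_{r=1}^m\frac{e^{-r}r^r}{r!}.$$
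The quantity $\Phi_L(b)$ is a weighted average of the decreasing numbers $b/(j+1)$. As $L$ grows, it therefore decreases to
$$\Phi_\infty(b)=\sqrt b\,\frac{I_1(2\sqrt b)}{I_0(2\sqrt b)},$$
where $I_0$ and $I_1$ are the modified Bessel functions.

**Theorem 1.** *The following bounds hold for every $L\ge2$.*

**a) Bessel bound:** *For $b>0$, we have $\Omega(b)\ge\Phi_L(b)-b/L$.*

**b) Random-walk bound:** *For an integer $m\ge1$ and $b_m=m(m+1)/2$, we have $\Omega(b_m)\ge\phi_m-b_m/L$.*

**c) Bernoulli arrivals:** *In the model of Section II, let $\mathcal P_n$ be any partition of the first $n$ trucks into blocks, possibly depending on all arrivals. For every $b\ge0$,*
$$\liminf_{n\to\infty}\frac1n\,\mathbb E\big[b(|\mathcal P_n|-n/L)+p\,{\rm wait}(\mathcal P_n)\big]\ge\Omega(b).$$
*In particular, $J^{\rm cl}\ge\omega\,\Phi_L(a)-pK/L$ for every $T$.*

*Proof.* For a) and b), we use the standard dual-fitting argument from lot sizing (see, e.g., [9]). We construct charges $y_i$, all with the same mean, such that every block $\{i,\dots,k\}$ satisfies
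$$\sum_{r=i}^k\big(y_r-(t_k-t_r)\big)\le b.\tag{3}$$
Summing (3) over a partition gives $b|\mathcal P|+{\rm wait}(\mathcal P)\ge\sum_{r\le n}y_r$. Hence
$$\Omega(b)\ge\mathbb E[y_1]-b/L.\tag{4}$$

***a) Bessel bound.*** Divide a budget $b$ between a *reserve* and an ordered list of *accounts*, newest first. Between arrivals, each account pays into the reserve at rate one and disappears when it is empty.

When truck $i$ arrives, its charge $y_i$ is the current reserve. The whole reserve then moves to a new account belonging to that truck. If there are now $L$ accounts, the oldest is *closed* and its balance returns to the reserve.

**Feasibility.** Consider a block $\{i,\dots,k\}$ just after account $k$ is opened, before any closure at time $t_k$. An account is closed only when $L-1$ newer accounts exist. Before $t_k$, each truck of the block has had at most $L-2$ successors, so none of their accounts has been closed. Their balances are therefore $(y_r-(t_k-t_r))_+$. These sum to at most $b$, which proves (3).

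**Invariant measure.** Between arrivals, the list of balances lies in one of the simplices
$$\Delta_j=\Big\{u\in(0,\infty)^j:\ \sum_i u_i\le b\Big\},\qquad 0\le j\le L-1,$$
and the reserve is $v=b-\sum_i u_i$. Let $\mu_j$ be Lebesgue measure on $\Delta_j$ divided by $j!$, with $\mu_0$ a unit point mass. Put $\mu=\sum_j\mu_j$.

Let $\Theta_t$ subtract $t$ from every coordinate and delete the nonpositive ones. An arrival acts on $\Delta_j$ by
$$A(u)=\begin{cases}(v,u_1,\dots,u_j),&j<L-1,\\ (v,u_1,\dots,u_{L-2}),&j=L-1.\end{cases}$$
The states seen by successive arrivals form the Markov chain $u\mapsto\Theta_E(Au)$, where $E$ is exponential with mean one. We claim that $\mu$ is invariant for this chain.

Take a bounded measurable $f$ and put $F(u)=\int_0^\infty e^{-t}f(\Theta_tu)\,dt$. The claim is that
$$\int F\circ A\,d\mu=\int f\,d\mu.\tag{5}$$
Since $F(\Theta_tu)=e^t\int_t^\infty e^{-r}f(\Theta_ru)\,dr$, the function $t\mapsto F(\Theta_tu)$ is absolutely continuous, with derivative $(F-f)(\Theta_tu)$ almost everywhere.

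For $j\ge1$, the flow sweeps $\Delta_j$ along parallel segments. A segment starts on the face $v=0$, at a point $Au'$ with $u'\in\Delta_{j-1}$. The map $(u',t)\mapsto Au'-t(1,\dots,1)$ has absolute Jacobian $j$. The segment ends on one of the $j$ faces $u_i=0$. Each of these is a copy of $\Delta_{j-1}$, and the corresponding absolute Jacobian is $1$. Integrating the derivative along the segments gives
$$\int_{\Delta_j}(F-f)\,du=j\int_{\Delta_{j-1}}F\,du'-j\int_{\Delta_{j-1}}F\circ A\,du'.$$
Dividing by $j!$, we obtain
$$\int(F-f)\,d\mu_j=\int(F-F\circ A)\,d\mu_{j-1},\qquad1\le j\le L-1.\tag{6}$$

On $\Delta_0$ we have $F=f$. On $\Delta_{L-1}$, the map $A$ permutes $(v,u_1,\dots,u_{L-1})$ cyclically. It therefore preserves $\mu_{L-1}$, so $\int(F-F\circ A)\,d\mu_{L-1}=0$. Summing (6) over $j$ now gives $\int(F-f)\,d\mu=\int(F-F\circ A)\,d\mu$, which is (5).

**Mean charge.** Let the first truck see a state drawn from the normalized measure $\mu$, independently of the arrivals. The initial accounts belong to no truck and do not affect feasibility. Every truck then sees the same law. The simplex $\Delta_j$ has $\mu$-mass $b^j/(j!)^2$, and the mean reserve on it is $b/(j+1)$. Thus $\mathbb E[y_i]=\Phi_L(b)$, and (4) gives a).

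***b) Random-walk bound.*** Put
$$y_i=\min_{0\le r\le m}\{m-r+t_{i+r}-t_i\}.$$
Then $y_i-(t_{i+r}-t_i)\le(m-r)_+$ for every $r\ge0$. Hence (3) holds with $b=b_m$.

Kac's formula [10] states that a random walk $Z_r$ with $Z_0=0$ and integrable i.i.d. steps satisfies
$$\mathbb E\max_{0\le r\le m}Z_r=\sum_{r=1}^m\frac{\mathbb E[(Z_r)_+]}r.$$
Apply it to $Z_r=r-S_r$, where $S_r=t_{i+r}-t_i$. The gamma density gives
$$\mathbb E[(r-S_r)_+]=r\,\mathbb P(S_r\le r)-r\,\mathbb P(S_{r+1}\le r)=r\,\frac{e^{-r}r^r}{r!}.$$
Thus $\mathbb E[y_i]=\phi_m$, and (4) gives b).

***c) Bernoulli arrivals.*** An interarrival time $G$ is geometric on $\{1,2,\dots\}$, and $pG$ has mean one. Write $x=p(k+\theta)$, with $k\ge0$ an integer and $0\le\theta<1$. Then
$$\mathbb E[(pG-x)_+]=(1-p)^k(1-p\theta)\le e^{-x}=\mathbb E[(E-x)_+].$$
So $pG$ is smaller than $E$ in the convex order.

The quantity $\min_{\mathcal P}\{b(|\mathcal P|-n/L)+p\,{\rm wait}(\mathcal P)\}$ is a minimum of affine functions of the scaled gaps $p(t_{i+1}-t_i)$. It is therefore concave in each of them. Replacing these gaps one at a time by independent exponentials cannot increase its expectation, which proves the inequality. The last assertion follows from (1) and a), with $b=a$. ∎

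Informally, each truck is charged whatever the earlier trucks have left unused of the price of one dispatch. Closing the oldest account is what brings the capacity into bound a). Bound b) ignores the capacity, but it is the stronger of the two when platoons are large.

## V. Heuristic Policies

For $\delta\in\{1,\dots,T\}$, the policy $\pi^\delta$ of [1] releases all trucks when the station is full or when the oldest truck has remaining deadline $\delta$. We read deadlines after the events of the slot, so the oldest truck waits at most $h=T-\delta$ slots. Thus $\delta=T$ is immediate release, and $\delta=1$ is the Deadline policy of [1]. These policies never let a truck expire. They can all be run without seeing the arrival of the current slot: for $\delta=T$, the controller always chooses to release.

The platoon size under $\pi^\delta$ is
$$X^h=\min\{L,\,1+{\rm Bin}(h,p)\}.$$
We extend this definition to real $h=k+\theta$, with $k$ an integer and $0\le\theta<1$, by adding an independent Bernoulli$(\theta p)$ variable to ${\rm Bin}(k,p)$. The law of $X^h$ is then the mixture of those of $X^k$ and $X^{k+1}$ with weights $1-\theta$ and $\theta$. The Poisson counterpart is
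$$X_\lambda=\min\{L,\,1+{\rm Poi}(\lambda)\},\qquad X_\infty=L.$$

For a random platoon size $X$, put
$$s(X)=\frac1{\mathbb E X}-\frac1L,\qquad w(X)=\frac{\mathbb E\binom X2}{\mathbb E X}.$$
With $q_j=\mathbb P({\rm Poi}(\lambda)\ge j)$, define
$$U_\lambda(b)=b\,s(X_\lambda)+w(X_\lambda)=\frac{b+\sum_{j=1}^{L-1}jq_j}{1+\sum_{j=1}^{L-1}q_j}-\frac bL.\tag{7}$$

The next theorem collects the facts we need. Property d) is a standard renewal computation (cf. [3]), and e) is equivalent to a known variance inequality [11]. We include their proofs for completeness.

**Theorem 2.** *These platoon sizes have the following properties.*

**d) Cost:** *For $h=T-\delta$, we have $J(\pi^\delta)=\omega\,[a\,s(X^h)+w(X^h)]$. For every real $h\in[0,T-1]$, the right-hand side is at least $\min_\delta J(\pi^\delta)$.*

**e) Waiting bound:** *If $\mathbb EX_\lambda=z$, then $w(X_\lambda)\le(z-1/z)/2$.*

**f) Supporting load:** *For each finite $\lambda$, there is a $b>0$ such that $U_\lambda(b)\le U_\nu(b)$ for all $\nu\in[0,\infty]$.*

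**g) Poisson comparison:** *If $\lambda$ is finite and $s(X^h)=s(X_\lambda)$, then $w(X^h)\le w(X_\lambda)$.*

*Proof.* ***d) Cost.*** Releases divide time into i.i.d. cycles. Fix $0\le j<L$ and consider the slots of a cycle that begin with $j$ trucks. Each has an arrival with conditional probability $p$, and exactly $\mathbf 1\{X^h>j\}$ of them have one. Their expected number is therefore $\mathbb P(X^h>j)/p$.

Summing over $j$, a cycle has mean length $\mathbb EX^h/p$ and mean waiting cost $\omega\,\mathbb E\binom{X^h}2/p$. Its mean dispatch cost is $K(1-\mathbb EX^h/L)$. The renewal-reward theorem gives the formula. For real $h$, both the numerator and the denominator of the cost ratio are mixtures with the same weights, so the ratio lies between its values at $\lfloor h\rfloor$ and $\lceil h\rceil$.

***e) Waiting bound.*** Let $z(\lambda)=\mathbb EX_\lambda$ and $c(\lambda)=\mathbb E\binom{X_\lambda}2$. Differentiation gives
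$$z'=\mathbb P(X_\lambda<L),\qquad c'=\mathbb E[X_\lambda;\,X_\lambda<L].$$
Hence
$$\frac{dc}{dz}=g(\lambda):=\mathbb E[X_\lambda\mid X_\lambda<L]\le z(\lambda).$$
Integrating from $z=1$, where $c=0$, gives $c\le(z^2-1)/2$.

***f) Supporting load.*** We have $\lambda g'(\lambda)={\rm Var}(X_\lambda\mid X_\lambda<L)\ge0$, so $c$ is a convex function of $z$. Put $b=g(\lambda)z(\lambda)-c(\lambda)$. The tangent inequality at $z(\lambda)$ reads
$$\frac{b+c(\nu)}{z(\nu)}\ge g(\lambda)\qquad\text{for all }\nu\in[0,\infty],$$
with equality at $\nu=\lambda$. Taking $\nu=0$ shows that $b\ge g(\lambda)>0$. Subtracting $b/L$ proves f).

***g) Poisson comparison.*** If $\lambda=0$, both sizes equal one. Otherwise write $X^h=\min\{L,1+Y\}$, where $Y$ is a sum of independent Bernoulli variables. Its generating polynomial has only real roots, so Newton's inequalities show that $i!\,\mathbb P(Y=i)$ is log-concave in $i$. Its support is an interval. It follows that the set of $i$ with $\mathbb P(Y=i)>\mathbb P({\rm Poi}(\lambda)=i)$ is an interval.

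The sequence $D_j=\mathbb P(Y\ge j)-q_j$ therefore starts at $D_0=0$, rises, falls, and then rises to the limit $0$, where a phase may be empty. So for some $j_0$ we have $D_j\ge0$ when $j\le j_0$, and $D_j\le0$ when $j>j_0$. Equality of the means gives $\sum_{j<L}D_j=0$. Hence
$$\mathbb E\tbinom{X^h}2-\mathbb E\tbinom{X_\lambda}2=\sum_{j<L}jD_j=\sum_{j<L}(j-j_0)D_j\le0.\qquad∎$$

By d) and Pascal's recursion for binomial probabilities, all $T$ costs $J(\pi^\delta)$ can be computed with $O(LT)$ arithmetic operations. The best $\delta$ can thus be found without training a network.

## VI. Performance Analysis

### A. The Factor of Two

We first make the comparison in continuous time and without deadlines.

**Lemma 2.** *For every $L\ge2$ and $b\ge0$, some $\lambda\in[0,\infty]$ satisfies $U_\lambda(b)\le2\Omega(b)$.*

*Proof.* Say that $\lambda$ *covers* an interval if $U_\lambda\le2\Omega$ on it. Since $U_\lambda$ is affine and $\Omega$ is concave, it suffices to check the two endpoints. Moreover, $U_\infty=(L-1)/2$ is constant and $\Omega$ is nondecreasing. So $\lambda=\infty$ covers $[b,\infty)$ as soon as
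$$2\Omega(b)\ge(L-1)/2.\tag{8}$$
We use the values $\Phi_\infty(1)>0.697$ and $\Phi_\infty(4)>1.727$.

First, $U_0(b)=b(1-1/L)$. We have $\Phi_2(1)=3/4$, and $\Phi_L(1)>2/3$ for $L\ge3$. Property a) therefore gives $2\Omega(1)\ge1-1/L$, so $\lambda=0$ covers $[0,1]$ for every $L$.

**Case 1: $L=2$.** Condition (8) holds at $b=1$.

**Case 2: $3\le L\le6$.** By a), we have $2\Omega(b)\ge\beta(b):=2\Phi_L(b)-2b/L$. Table I evaluates $\beta$ and the finite expression (7) at the endpoints of consecutive intervals, starting from $b=1$. In each row, the listed $\lambda$ covers the interval.

The one equality in the table is exact. For $L=3$, we have $\beta(2)=1$ and
$$U_1(2)=\frac{5-5/e}{3-3/e}-\frac23=1.$$
For each $L$, the last value of $\beta$ verifies (8).

**Table I.** Endpoint checks. Values of $U_\lambda$ are rounded up, and values of $\beta$ are rounded down.

| $L$ | $[b,b']$ | $\lambda$ | $U_\lambda(b)$ | $\beta(b)$ | $U_\lambda(b')$ | $\beta(b')$ |
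|---|---|---|---|---|---|---|
| 3 | $[1,3/2]$ | $1/2$ | 0.7275 | 0.7407 | 0.8978 | 0.8979 |
| 3 | $[3/2,5/3]$ | $5/6$ | 0.8977 | 0.8979 | 0.9363 | 0.9366 |
| 3 | $[5/3,2]$ | $1$ | 0.9354 | 0.9366 | 1 | 1 |
| 4 | $[1,2]$ | $1/2$ | 0.8295 | 0.8963 | 1.2470 | 1.2631 |
| 4 | $[2,3]$ | $3/2$ | 1.2570 | 1.2631 | 1.4219 | 1.4464 |
| 4 | $[3,4]$ | $2$ | 1.4149 | 1.4464 | 1.5244 | 1.5463 |
| 5 | $[1,3]$ | $3/4$ | 0.9580 | 0.9955 | 1.7017 | 1.7120 |
| 5 | $[3,6]$ | $5/2$ | 1.7074 | 1.7120 | 2.0085 | 2.0288 |
| 6 | $[1,3]$ | $3/4$ | 0.9937 | 1.0622 | 1.8033 | 1.9075 |
| 6 | $[3,6]$ | $5/2$ | 1.8926 | 1.9075 | 2.2652 | 2.3759 |
| 6 | $[6,9]$ | $4$ | 2.3132 | 2.3759 | 2.4668 | 2.5300 |

**Case 3: $L\ge7$.** Put
$$H(b)=2\Omega(b)+\frac bL,\qquad M_z(b)=\frac bz+\frac12\Big(z-\frac1z\Big).$$
For $1\le z<L$, choose $\lambda$ with $\mathbb EX_\lambda=z$. By e), this $\lambda$ covers any interval at whose endpoints $M_z\le H$.

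Property a) gives
$$H(1)>1.394-\tfrac17>1.25=M_2(1),$$
$$H(4)>3.454-\tfrac47>2.875=M_4(4)>M_2(4).$$

Now let $4\le m\le L-3$. We have $\phi_4>2.94$, and $e^{-r}r^r/r!\le(2\pi r)^{-1/2}<0.2$ for $r\ge5$. Together with $L\ge m+3$, this gives
$$2\phi_m\ge1.6m-0.52,\qquad \frac{b_m}L\le\frac m2-1+\frac3{m+3}\le\frac m2-\frac47.\tag{9}$$
By b) and (9),
$$H(b_m)\ge1.1m+0.05\ge m+\frac12-\frac1{2m+2}=M_{m+1}(b_m)>M_m(b_m).$$
The middle inequality reads $4.45\ge4.4$ for $m=4$ and is immediate for $m\ge5$.

Thus $z=2$ covers $[1,4]$, $z=4$ covers $[4,b_4]=[4,10]$, and $z=m$ covers $[b_{m-1},b_m]$ for $5\le m\le L-3$. Finally, take $m=L-3\ge4$. By b) and (9),
$$2\Omega(b_m)\ge0.6m+0.62\ge\frac{m+2}2=\frac{L-1}2,$$
which is (8). ∎

**Theorem 3.** *In the model of Section II, for all $L\ge2$, $T\ge1$, $p\in(0,1)$, $\omega>0$, $\mathcal C_{\rm ex}>0$ and $\gamma\in(0,1]$,*
$$J^{\rm cl}\le J^\star\le\min_{1\le\delta\le T}J(\pi^\delta)\le2J^{\rm cl}.$$

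*Proof.* Only the last inequality remains to be shown. Let $\mathcal P_n$ attain the minimum in (1). Choose a subsequence along which both of the following bounded sequences converge:
$$\frac{\mathbb E|\mathcal P_n|}n-\frac1L\to\sigma,\qquad \frac{p\,\mathbb E[{\rm wait}(\mathcal P_n)]}n\to W.$$
Then $J^{\rm cl}=\omega(a\sigma+W)$. By c),
$$b\sigma+W\ge\Omega(b)\qquad\text{for every }b\ge0.\tag{10}$$

The maximal blocks of Lemma 1 are the platoons of the Deadline policy, whose sizes are i.i.d. copies of $X^{T-1}$. Lemma 1 and the elementary renewal theorem give
$$0<s(X^{T-1})\le\sigma\le1-1/L,$$
where positivity holds because $p<1$.

Put $\sigma'=\min\{2\sigma,\,1-1/L\}$. The function $h\mapsto s(X^h)$ is continuous and equals $1-1/L$ at $h=0$. Hence $s(X^h)=\sigma'$ for some real $h\in[0,T-1]$. We claim that
$$w(X^h)\le2W.\tag{11}$$

If $\sigma'=1-1/L$, then $X^h=1$ and $w(X^h)=0$. Otherwise $\sigma'=2\sigma$, and there is a finite $\lambda$ with $s(X_\lambda)=2\sigma$. Take the load $b$ that f) provides for this $\lambda$. By f), Lemma 2 and (10),
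$$2b\sigma+w(X_\lambda)=U_\lambda(b)\le2\Omega(b)\le2b\sigma+2W.$$
So $w(X_\lambda)\le2W$, and g) gives (11).

Finally, d) yields
$$\min_\delta J(\pi^\delta)\le\omega\,[a\sigma'+w(X^h)]\le2\omega(a\sigma+W)=2J^{\rm cl}.\qquad∎$$

In words, the timer is set to leave at most twice as many places empty as the clairvoyant schedule does. The deadline permits this setting, because foresight cannot produce fewer platoons than the Deadline policy. With this setting, the waiting cost is also at most doubled.

### B. Sharpness

**Theorem 4.** *Let $L\ge2$, and let $K>L(L-1)$ be an integer. Take $\omega=\gamma=1$, $\mathcal C_{\rm ex}=K$, $p=1/K$ and $T\ge K$. Then (2) holds, and so do the following properties.*

**h) Causal cost:** *$J^\star=1-1/L$.*

**i) Clairvoyant cost:** *We have*
$$J^{\rm cl}\le1-\frac1L-\frac{1-p}{2(2-p)},$$
*with equality when $L=2$.*

*Consequently, $J^\star/J^{\rm cl}=2-p$ when $L=2$. For every fixed $L$, the supremum of $J^\star/J^{\rm cl}$ over these instances is at least $4(L-1)/(3L-4)$.*

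*Proof.* For $1\le\ell<L$, we have $\ell\le L-1<K/L\le\mathcal C_{\rm pt}(\ell)<K$, which is (2).

***h) Causal cost.*** Fix a causal policy and a horizon of $N$ slots. Let $N_0$ count the slots that begin with an empty station. Let $\alpha_0$ count the arrivals in those slots, and let $\alpha$ count all arrivals.

A release or expiration that removes $\ell$ trucks costs at least $K-K\ell/L$. The station must empty between any two arrivals counted by $\alpha_0$, so there are at least $\alpha_0-1$ such events. Each slot that begins with a nonempty station accounts for at least one unit of waiting cost. The total cost is therefore at least
$$K(\alpha_0-1)-K\alpha/L+N-N_0.$$
Causality gives $\mathbb E\alpha_0=p\,\mathbb EN_0$. Since $pK=1$, the expected cost is at least $N(1-1/L)-K$. Immediate release attains the rate $1-1/L$.

***i) Clairvoyant cost.*** We follow the marginal-saving method of [8]. Restrict the blocks to sizes one and two, which is no restriction when $L=2$. Pairing two trucks that arrive at least $K$ slots apart saves nothing, so the deadline $T\ge K$ does not bind.

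Let $V_n$ be the minimum of $K|\mathcal P|+{\rm wait}(\mathcal P)$ over these partitions, and put $G_n=t_n-t_{n-1}$. Then $V_0=0$, $V_1=K$, and
$$V_n=\min\{V_{n-1}+K,\ V_{n-2}+K+G_n\}.$$
The saving $R_n=K-(V_n-V_{n-1})$ thus satisfies
$$R_1=0,\qquad R_n=(K-R_{n-1}-G_n)_+.$$
This is a Markov chain on $\{0,\dots,K-1\}$. It can reach $0$ from every state in one step, so it converges to a unique stationary law.

Give weight $1$ to state $0$ and weight $p$ to every other state. For $r\ge1$, put $k=K-r-1$. The weight flowing into $r$ is
$$p(1-p)^k+\sum_{j=1}^kp^2(1-p)^{k-j}=p.$$
Balance at $0$ follows from conservation of mass, so these weights are stationary. They sum to $1+p(K-1)=2-p$. Hence
$$\lim_{n\to\infty}\mathbb ER_n=\frac{pK(K-1)}{2(2-p)}=\frac{K-1}{2(2-p)}.$$
By (1), the resulting cost per slot is $p(K-K/L-\lim_n\mathbb ER_n)$, which is the expression in i).

For $L=2$, this expression equals $1/(2(2-p))$, while $J^\star=1/2$. For fixed $L$, it tends to $3/4-1/L$ as $K\to\infty$. Both consequences follow. ∎

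For example, take $L=2$, $T=\mathcal C_{\rm ex}=10$, $p=0.1$ and $\omega=\gamma=1$. Then $\pi^\star$ costs exactly $1.9$ times the clairvoyant optimum. At this load a causal controller gains nothing on average by waiting, whereas a clairvoyant one waits only through short gaps.

## VII. Conclusion

In the platooning model of [1], complete knowledge of future arrivals can lower the optimal average cost by at most one half, and savings arbitrarily close to one half occur. The same guarantee already holds for the best $\delta$-policy. In the worst case over all parameters, no causal policy compares better with the clairvoyant optimum.

Several questions remain open. For fixed $L\ge3$, we only place the worst value of $J^\star/J^{\rm cl}$ between $4(L-1)/(3L-4)$ and $2$. We do not know whether the constant in Theorem 3 can be replaced by $2-p$. Our proof also uses a common deadline and a linear dispatch penalty, so it does not cover several classes of trucks.
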